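# Resilient Capacity with a Uniform Upper Bound: A Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brightwell, Oriolo and Shepherd studied capacity reservations that can still carry $T$ units from $s$ to $t$ after any one arc fails. Suppose that costs are non-negative, that all arcs have the same upper bound $\lambda$, and that a feasible reservation exists. Their main result says that a cheapest feasible reservation among acyclic $(s,t)$ flows can be built from two collections of arc-disjoint paths, can be found efficiently, and costs at most twice as much as any feasible reservation.

We give a short proof. The structure of the solution and its acyclicity both follow from one averaging step, with no residual networks and no analysis of a minimum cost flow algorithm. The proof also sharpens the factor 2 to $1+\min\{\lambda,T\}/T$.

## 1 Introduction and Definitions

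A reservation of capacity in a network is *resilient* if it supports a prescribed amount $T$ of traffic from $s$ to $t$ whichever single arc is lost. Capacity is paid for by the unit, and one wants a resilient reservation that is both cheap and easy to describe.

Brightwell, Oriolo and Shepherd showed in [6] that, without upper bounds, reserving along arc-disjoint paths meets both aims. In [7] they imposed a common upper bound $\lambda$ and turned to reservations that are acyclic flows. They determined the cheapest resilient acyclic flow of each value (Theorem 3 there), chose the best value under the bound (Lemma 7), and proved that at most a factor 2 is lost (Proposition 8). We reprove all of this, in both the fractional and the integral case.

The central proof in [7] identifies the proposed optimum with the output of the successive shortest path method. It leaves that identification to the reader, and it relies on the correctness of the method, and hence on the theory of residual networks and their optimality conditions. Our argument is as follows. After scaling, a resilient acyclic flow is an average of 0–1 flows of two consecutive values. Replace each of these by the cheapest 0–1 flow of the same value. The average is now the proposed optimum, and its cost has not risen. A tie-breaking rule makes the same step prove acyclicity, which is asserted in [7] but needs care when there are cycles of cost zero.

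The decomposition used here is known. Averages of equally large collections of arc-disjoint paths are the *multiroute flows* of Kishimoto and Takeuchi; see [9], [2] and [5]. Aneja, Chandrasekaran, Kabadi and Nair [4] treated mixtures of two consecutive sizes. We derive what we need from the classical argument that rounds a flow along cycles, as presented for instance in [8]. Our Lemma 2, the convexity argument in Corollary 4, and the idea of scaling and truncating in Proposition 5 come from [7], and all are proved again here. We scale by $1+\lambda/T$ where [7] scales by 2. A similar factor appears in [1], for a related problem.

We now fix notation. Let $D=(V,A)$ be a digraph with distinct nodes $s,t$ and arc costs $c\ge 0$, and let $T>0$. All numbers are rational. Arc-disjoint $(s,t)$ paths are called *diverse*. We write $\kappa$ for the largest number of diverse paths, and assume that $\kappa\ge2$.

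The sets of arcs leaving and entering $S\subseteq V$ are $\delta^+(S)$ and $\delta^-(S)$. An *$(s,t)$-set* contains $s$ but not $t$. A *reservation* is a non-negative vector $x$ indexed by $A$, and $x(B)$ stands for $\sum_{a\in B}x_a$. It is *bounded by $\lambda$* if no entry exceeds $\lambda$, and *acyclic* if its support contains no directed cycle. It is *$T$-resilient* if

$$x(\delta^+(S)-e)\ge T\qquad\text{for all $(s,t)$-sets $S$ and all } e\in\delta^+(S).\tag{1}$$

A *flow* is a reservation whose inflow equals its outflow at every node other than $s$ and $t$. Its *value* $|x|$ is the net outflow at $s$. The net outflow $x(\delta^+(S))-x(\delta^-(S))$ of a set $S$ is then $|x|$ if $S$ is an $(s,t)$-set, and $0$ if $S$ contains both or neither of $s,t$.

Apart from a standard fact about running time, we quote only the max-flow min-cut theorem [3]: *if $y\ge0$ and $y(\delta^+(S))\ge M\ge0$ for every $(s,t)$-set $S$, then some flow $z\le y$ has value $M$.* As in [7], it is used for the approximation bound.

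Section 2 introduces the path collections and the rounding lemma. Section 3 finds the cheapest resilient acyclic flow of each value, and Section 3.1 brings in the upper bound.

## 2 Diverse Paths and Rounding

We compare reservations by cost and break ties by total capacity. Write $x\preceq y$ if $cx<cy$, or if $cx=cy$ and $x(A)\le y(A)$. Such inequalities can be added, and multiplied by positive numbers.

For $1\le i\le\kappa$, take a cheapest collection of $i$ diverse paths, with as few arcs as possible subject to this. Let $p^i$ be the incidence vector of its arcs. Then

$$i\le\kappa\quad\text{and}\quad p^i\preceq f\qquad\text{for every 0–1 flow $f$ of value } i\ge1.\tag{2}$$

Indeed, a flow of positive value has an $(s,t)$ path in its support, so we can remove $i$ diverse paths from $f$ one after another.

For $2\le i\le\kappa$, the *diverse paths reservations* of [6] are

$$w^i=\frac{T}{i-1}\,p^i .$$

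A cheapest collection of $i$ diverse paths can be found in polynomial time [3]. To obtain $p^i$, scale $c$ to be integral and use the costs $(|A|+1)c_a+1$. Any method will do, including the algorithm PATHS of [7] continued up to $i=\kappa$. Our proofs use no relation between $p^i$ and $p^{i+1}$.

**Lemma 1** *Every flow $y$ of non-negative value is a convex combination of integral flows $f$ such that $\lfloor y_a\rfloor\le f_a\le\lceil y_a\rceil$ for all arcs $a$, and $\lfloor |y|\rfloor\le|f|\le\lceil |y|\rceil$.*

**Proof.** Add an arc from $t$ to $s$ carrying $|y|$. Now flow is conserved at every node, and the value is just another entry. We use induction on the number of arcs with fractional entries; if there are none, we are done.

By conservation, no node meets exactly one fractional arc, unless that arc is a loop. So, ignoring directions, the fractional arcs contain a cycle, possibly of length one or two. Adding $\theta$ on its forward arcs and $-\theta$ on its backward arcs preserves conservation. Increase $\theta$ from $0$ until an entry on the cycle first becomes integral, and call the result $y'$. Decrease $\theta$ from $0$ in the same way to get $y''$. Then $y$ is a convex combination of $y'$ and $y''$. Both lie between $\lfloor y\rfloor$ and $\lceil y\rceil$ and have fewer fractional entries, so induction applies to them. □

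## 3 Acyclic Flow-Reservations

For $u>0$, let $F(u)$ be the set of flows of value $T+u$ that are bounded by $u$.

**Lemma 2** *Every member of $F(u)$ is $T$-resilient. Every $T$-resilient acyclic flow $x$ has $|x|>T$ and belongs to $F(|x|-T)$.*

**Proof.** If $x\in F(u)$, each sum in (1) is at least $|x|-u=T$.

Now let $x$ be a $T$-resilient acyclic flow. Its support is non-empty by (1). Take any arc $a$ in the support, and let $S$ be the set of nodes from which the tail of $a$ can be reached within the support. No flow enters $S$, and $a$ leaves $S$ by acyclicity. So $S$ has positive net outflow, and therefore contains exactly one of $s,t$. It contains $s$, since otherwise $V-S$ would violate (1). Hence $|x|-x_a=x(\delta^+(S)-a)\ge T$. □

Put $u_0=T/(\kappa-1)$. Given $u>0$, let $k=\lceil T/u\rceil$, so that $k+1\le\kappa$ exactly when $u\ge u_0$. For such $u$ define

$$W(u)=\alpha\,p^k+\beta\,p^{k+1},\qquad \alpha=ku-T,\quad \beta=T-(k-1)u.\tag{3}$$

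The coefficients are non-negative, and they are the unique solution of

$$\alpha+\beta=u,\qquad k\alpha+(k+1)\beta=T+u.\tag{4}$$

Thus $W(u)\in F(u)$. Subtracting the two equations gives $(k-1)\alpha+k\beta=T$, so

$$W(u)\ \text{ is }\ \begin{cases}\text{a convex combination of $w^k$ and $w^{k+1}$}&\text{if } u<T,\\[2pt] w^2+(u-T)\,p^1&\text{if } u\ge T.\end{cases}\tag{5}$$

This is the vector called $w^{(M)}$ in [7], with $M=T+u$. Together with (5), the next result gives Theorem 3 and Corollary 4 of that paper.

**Theorem 3** *The set $F(u)$ is non-empty if and only if $u\ge u_0$. In that case $W(u)$ is a cheapest member of $F(u)$ and is acyclic. Hence it is a minimum cost $T$-resilient acyclic flow of value $T+u$.*

**Proof.** We have seen that $W(u)\in F(u)$ when $u\ge u_0$. Let $x$ be any member of $F(u)$. The flow $x/u$ has entries in $[0,1]$ and value in $(k,k+1]$. By Lemma 1,

$$x=\sum_j\mu_jf_j,\qquad \mu_j>0,\qquad\sum_j\mu_j=u,$$

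where each $f_j$ is a 0–1 flow of value $k$ or $k+1$. The value $k+1$ must occur, so $u\ge u_0$ by (2).

Replace each $f_j$ by $p^{|f_j|}$. The total weight and the flow value are unchanged, so by (4) the sum becomes $W(u)$. Therefore $W(u)\preceq x$, by (2).

In particular $W(u)$ is cheapest in $F(u)$. If its support contained a directed cycle, reducing the flow around that cycle would give an $x\in F(u)$ of no greater cost and smaller total capacity, contradicting $W(u)\preceq x$. The last assertion follows from Lemma 2. □

Choose $h\in\{2,\dots,\kappa\}$ to minimize $cw^h$, and put $u^*=T/(h-1)$. Then $u_0\le u^*\le T$ and $W(u^*)=w^h$.

**Corollary 4** *On $u\ge u_0$, the cost $cW(u)$ is convex and is least at $u^*$. So it does not increase as $u$ moves towards $u^*$, and $w^h$ is a minimum cost $T$-resilient acyclic flow.*

**Proof.** For $0\le\theta\le1$, the flow $\theta W(u)+(1-\theta)W(v)$ lies in $F(\theta u+(1-\theta)v)$, so Theorem 3 gives convexity. By (5), $cW(u)\ge cw^h$ for every $u\ge u_0$. □

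### 3.1 Reservations with a Uniform Bound

We first compare the flows $W(u)$ with arbitrary resilient reservations.

**Proposition 5** *If $x$ is a $T$-resilient reservation bounded by a finite $\lambda$, then $\lambda\ge u_0$ and $cW(\lambda)\le(1+\lambda/T)\,cx$.*

**Proof.** Put $\rho=1+\lambda/T$ and $y_a=\min\{\lambda,\rho x_a\}$, so that $x\le y\le\rho x$. Let $C=\delta^+(S)$ for an $(s,t)$-set $S$. If $y_e=\lambda$ for some $e\in C$, then $y(C)\ge x(C-e)+\lambda\ge T+\lambda$. Otherwise $y(C)=\rho\,x(C)\ge\rho T=T+\lambda$.

So there is a flow $z\le y$ of value $T+\lambda$. It belongs to $F(\lambda)$ and costs at most $\rho\,cx$. Apply Theorem 3. □

We can now prove the main result. The case $\lambda=\infty$ is allowed.

**Theorem 6** *Suppose that some $T$-resilient reservation is bounded by $\lambda$, and put $\bar u=\min\{\lambda,u^*\}$. Then $W(\bar u)$ has minimum cost among the $T$-resilient acyclic flows bounded by $\lambda$. It is a convex combination of at most two of the reservations $w^i$, and it can be found in polynomial time. Moreover, for every $T$-resilient reservation $x$ bounded by $\lambda$,*

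$$cW(\bar u)\le\Bigl(1+\frac{\min\{\lambda,T\}}{T}\Bigr)cx\le2\,cx .$$

**Proof.** Let $\ell=\min\{\lambda,T\}$, and lower to $T$ any entries of $x$ that exceed $T$. This preserves (1), since each sum there is either unchanged or now has a term equal to $T$. Proposition 5 gives

$$\ell\ge u_0\qquad\text{and}\qquad cW(\ell)\le(1+\ell/T)\,cx.\tag{6}$$

Hence $u_0\le\bar u\le\ell$. By Theorem 3, both $W(\bar u)$ and $W(\ell)$ are $T$-resilient acyclic flows bounded by $\lambda$.

Let $z$ be any such flow, and put $v=\min\{\lambda,|z|-T\}$. If $v=|z|-T$, then $z\in F(v)$ by Lemma 2. Otherwise $v=\lambda$, and scaling $z$ down to value $T+\lambda$ gives a member of $F(v)$. In both cases Theorem 3 shows that

$$u_0\le v\le\lambda\qquad\text{and}\qquad cW(v)\le cz.\tag{7}$$

As $\bar u$ lies between $v$ and $u^*$, Corollary 4 gives $cW(\bar u)\le cz$. So $W(\bar u)$ is optimal, and taking $z=W(\ell)$ yields the cost bound by (6). Finally, $W(\bar u)$ has the stated form by (5), and (3) computes it from the $p^i$. □

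INTEGRAL RESERVATIONS

When $T$ and $u$ are integers, (3) shows that $W(u)$ is integral. So it only remains to round $u^*$.

**Corollary 7** *In Theorem 6, let $T$ be an integer and let $\lambda$ be an integer or $\infty$. Then one of $W(\min\{\lambda,\lfloor u^*\rfloor\})$ and $W(\min\{\lambda,\lceil u^*\rceil\})$ is defined and has minimum cost among the integral $T$-resilient acyclic flows bounded by $\lambda$. It satisfies the same cost bound.*

**Proof.** The flow $W(\ell)$ is integral, so an optimal integral flow $z$ exists, and by (6) it satisfies the cost bound. For this $z$, the number $v$ in (7) is an integer. If $v\le u^*$, then $v\le\min\{\lambda,\lfloor u^*\rfloor\}\le u^*$. If $v>u^*$, then $u^*\le\lceil u^*\rceil\le v\le\lambda$. In either case apply Corollary 4 and (7). □

Two remarks complete the comparison with [7]. The first concerns ties. If (3) is formed from arbitrary cheapest collections of paths, the resulting vector still lies in $F(u)$ and has the same cost as $W(u)$. It is therefore $T$-resilient, and it is acyclic whenever every directed cycle has positive cost. Without that hypothesis some tie-breaking is necessary. Take the arcs $sa$, $sb$, $ab$, $ba$, $at$, $bt$, all of cost zero. The paths $sabt$ and $sbat$ form a cheapest diverse pair, but their union contains a directed cycle.

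Second, the factor in Theorem 6 is best possible whenever $q=T/\lambda$ is a positive integer. To see this, we adapt the example given in [6, 7] for $q=1$. Join $s$ to a node $m$ by $q+1$ arcs of cost 0, and join $m$ to $t$ by $r\ge q+1$ arcs of cost 1. Reserving $\lambda$ on each arc of the first kind and $T/(r-1)$ on each arc of the second is $T$-resilient, is bounded by $\lambda$, and costs $Tr/(r-1)$. Here $u_0=\lambda$, so every $T$-resilient acyclic flow has value, and hence cost, at least $T+\lambda$. As $r$ grows, the ratio of these costs tends to $1+\lambda/T$.
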